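# Averaged Gradient Descent Follows a Modified Loss with Fifth-Order Local Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Barrett and Dherin showed that a step of gradient descent with learning rate $h$ agrees with the gradient flow of $E+\frac h4\|\nabla E\|^2$ up to an error $O(h^3)$. The next term of the modified equation is not a gradient, so no modified loss does better for the raw iterates. We show that a change of coordinates removes this obstruction. For every smooth loss, the average of three consecutive iterates with weights $(1,10,1)/12$ follows the Euclidean gradient flow of an explicit modified loss with local error $O(h^5)$. The exponent 5 is optimal: we construct a polynomial loss for which no smooth change of coordinates and no modified loss improves it. Such losses are exceptional. For a generic loss, and on the basin of any Morse–Bott manifold of minima, further corrections make the error smaller than every power of $h$.

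## 1 Introduction

A modified loss describes the effect of a finite learning rate by a single scalar function. If gradient descent behaves like gradient flow on a slightly different landscape, then the difference between the two landscapes is the regularizer that the algorithm adds. Barrett and Dherin (2021, Theorem 3.1) found the first term of this regularizer, $\frac h4\|\nabla E\|^2$, and showed that it lowers the one-step error from $O(h^2)$ to $O(h^3)$. Modified differential equations of every order are now available (Miyagawa, 2022; Rosca et al., 2023; Cattaneo and Shigida, 2025). Beyond the first correction, however, they are not gradient systems, and the interpretation as a loss is lost.

We show that much of this failure comes from the coordinates in which the trajectory is observed. Moving each iterate by $O(h^2)$, to a weighted average of itself and its two neighbours, cancels the non-gradient parts of the next two corrections. The algorithm is unchanged, and so is its limit. The result is a modified loss with local error $O(h^5)$, under no assumption other than smoothness (Theorem 3.1).

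We then determine how far changes of coordinates can go. There is one polynomial loss on which all of them stop at the exponent 5 (Theorem 4.1). For generic losses, and near the manifolds of minima that arise in overparameterized models, there is no barrier at any order (Theorem 5.1). In the second setting, our explicit loss predicts the minimizer selected by gradient descent to accuracy $O(h^4)$ (Corollary 5.2).

## 2 The modified loss landscape of the averaged iterates

Let $E:\mathbb R^m\to\mathbb R$ be smooth, meaning $C^\infty$. Write $p=\nabla E$, $H=\nabla^2E$ and $f=-p$. Gradient descent is the iteration
$$\theta_{n+1}=G_h(\theta_n),\qquad G_h(\theta)=\theta-h\nabla E(\theta).$$
Its averaged iterates are
$$\bar\theta_n=\frac{\theta_{n-1}+10\,\theta_n+\theta_{n+1}}{12}=\Phi_h(\theta_{n-1}),\qquad \Phi_h=\frac{\mathrm{id}+10\,G_h+G_h\circ G_h}{12}.\tag{1}$$
On any bounded region, $\Phi_h$ is a diffeomorphism onto its image for small $h$. The modified loss that goes with it is
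$$\widehat E_h=E+\frac h4\|p\|^2+\frac{h^2}6\langle p,Hp\rangle+\frac{h^3}8\|Hp\|^2+\frac{h^3}{24}\nabla^3E[p,p,p].\tag{2}$$
The first correction is that of Barrett and Dherin. The second penalizes curvature in the direction of the gradient.

**Definition.** Let $\varphi^L_t$ be the flow of $\dot\theta=-\nabla L(\theta)$. The *local error* of a change of coordinates $\Psi_h$ and a loss $L_h$ is
$$\Psi_h\circ G_h-\varphi_h^{L_h}\circ\Psi_h.$$

In these terms, Barrett and Dherin's theorem says that the pair $(\mathrm{id},\,E+\frac h4\|p\|^2)$ has local error $O(h^3)$.

Throughout, gradients are Euclidean, and $O(\cdot)$ is uniform on compact sets as $h\to0$. Primes denote derivatives of vector fields, and $[X,Y]=Y'X-X'Y$.

## 3 Backward error analysis of the averaged iterates

**Theorem 3.1.** *For every smooth loss $E$, the pair $(\Phi_h,\widehat E_h)$ has local error $O(h^5)$. That is,*
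$$\big\|\bar\theta_{n+1}-\varphi_h^{\widehat E_h}(\bar\theta_n)\big\|=O(h^5).$$

*Proof.* We first rewrite gradient descent as a time-symmetric method. On a bounded region and for small $|h|$, define $S_h$ by
$$S_h\big(\theta-\tfrac h2p(\theta)\big)=E(\theta)-\tfrac h4\|p(\theta)\|^2.$$
Differentiating in $\theta$ gives $(I-\frac h2H)\nabla S_h=(I-\frac h2H)p$, and so $\nabla S_h(\theta-\frac h2p)=p$. With $g=-\nabla S_h$, this reads
$$\frac{G_h(\theta)-\theta}h=g\Big(\frac{\theta+G_h(\theta)}2\Big).\tag{3}$$
Thus gradient descent on $E$ is exactly the implicit midpoint rule on $S_h$. Differentiating in $h$ gives $\partial_hS_h=\frac14\|\nabla S_h\|^2$ with $S_0=E$. Matching powers of $h$,
$$S_h=E+\frac h4\|p\|^2+\frac{h^2}8\langle p,Hp\rangle+h^3\Big(\frac1{16}\|Hp\|^2+\frac1{48}\nabla^3E[p,p,p]\Big)+O(h^4).\tag{4}$$

Standard backward error analysis (Hairer et al., 2006, §IX.1) provides a smooth field, polynomial in $h$, whose time-$h$ map is $G_h+O(h^8)$. Let $y(t)$ be one of its trajectories, and put
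$$z(t)=\tfrac1{12}\big(y(t-h)+10y(t)+y(t+h)\big).$$
Then $z(t)$ is the image of $y(t-h)$ under a diffeomorphism equal to $\Phi_h+O(h^8)$. Hence $z$ solves an autonomous equation $\dot z=Z_h(z)$, with $Z_h$ smooth in $(h,z)$. The time-$h$ map of $Z_h$ is $\Phi_h\circ G_h\circ\Phi_h^{-1}+O(h^8)$. It remains to compute $Z_h$.

Taylor's formula gives $z=y+\frac{h^2}{12}\ddot y+\frac{h^4}{144}y^{(4)}+O(h^6)$, so $y=z-\frac{h^2}{12}\ddot z+O(h^6)$. Apply (3) at $\theta=y(t-h/2)$ and expand about $t$:
$$\dot z-\frac{h^2}{24}z^{(3)}-\frac{17h^4}{5760}z^{(5)}=g\Big(z+\frac{h^2}{24}\ddot z-\frac{h^4}{128}z^{(4)}\Big)+O(h^6).$$
Therefore
$$\dot z=g+\frac{h^2}{24}\big(z^{(3)}+g'\ddot z\big)+h^4\Big(\frac{17}{5760}z^{(5)}-\frac1{128}g'z^{(4)}+\frac1{1152}g''(\ddot z,\ddot z)\Big)+O(h^6).\tag{5}$$

Write $DX=X'g$. Since $\dot z=g+O(h^2)$, we have $z^{(3)}+g'\ddot z=W+O(h^2)$, where
$$W=g''(g,g)+2g'g'g=\nabla\langle g,g'g\rangle.$$
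The last equality holds because $g$ is a gradient, and it is the reason for the weights in (1).

Now $\dot z=g+\frac{h^2}{24}W+O(h^4)$. With $Y=g'W+DW$, differentiation gives
$$\ddot z=Dg+\tfrac{h^2}{24}Y+O(h^4),\qquad z^{(3)}=D^2g+\tfrac{h^2}{24}\big(DY+(Dg)'W\big)+O(h^4).$$
Substituting in (5), we obtain
$$Z_h=-\nabla\Big(S_h+\frac{h^2}{24}\nabla^2S_h[\nabla S_h,\nabla S_h]\Big)+h^4R[g]+O(h^6),\tag{6}$$
where
$$R[g]=\frac{DY+g'Y+(Dg)'W}{576}+\frac{17}{5760}D^4g-\frac1{128}g'D^3g+\frac1{1152}g''(Dg,Dg).\tag{7}$$

Finally, (4) gives
$$\nabla^2S_h[\nabla S_h,\nabla S_h]=\langle p,Hp\rangle+h\big(\tfrac32\|Hp\|^2+\tfrac12\nabla^3E[p,p,p]\big)+O(h^2).$$
So the potential in (6) is $\widehat E_h+O(h^4)$. All remainders are smooth in $(h,\theta)$, and hence $Z_h=-\nabla\widehat E_h+O(h^4)$. The time-$h$ maps of these two fields differ by $O(h^5)$. ∎

**Remark 3.2.** A change of coordinates is necessary. The $h^2$ coefficient in the modified equation of the raw iterates is (Rosca et al., 2023)
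$$\tfrac13f'f'f+\tfrac1{12}f''(f,f)=\tfrac16\nabla\langle f,f'f\rangle-\tfrac1{12}f''(f,f).$$
For $E=-x^2y$ we have $f''(f,f)=(8x^3y,\,8x^2y^2)$, which is not a gradient. So with $\Psi_h=\mathrm{id}$, no loss depending smoothly on $h$ has local error $O(h^4)$.

**Remark 3.3.** Theorem 3.1 needs only $E\in C^9$. The local error is then $C^5$ in $h$. Its Taylor coefficients through $h^4$ are universal polynomials in the derivatives of $E$ at one point, and we have shown that these polynomials vanish.

## 4 A loss for which the exponent five is optimal

Call a family of smooth maps *bounded* if each of its derivatives, including the zeroth, is bounded on compact sets uniformly in $h$. Here $h$ may range over any set of positive numbers accumulating at $0$. No regularity in $h$ is assumed.

**Theorem 4.1.** *There are a dimension $m$ and a coercive polynomial loss $E$ on $\mathbb R^m$ with the following property. Let $\Psi_h$ and $L_h$ be bounded families such that $\Psi_h'(0)^{-1}$ exists and is bounded. Then there is no $\varepsilon>0$ and no neighbourhood of $0$ on which the local error of $(\Psi_h,L_h)$ is $O(h^{5+\varepsilon})$.*

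The competing pair may be tailored to this loss. It need not come from an average or from any formula in the derivatives of $E$.

We begin with the construction. The free product of five copies of $\mathbb Z/3$ is residually finite, so it has a finite quotient in which no nontrivial reduced word of length at most 200 becomes trivial. Let $\Gamma$ be the graph on this quotient in which each coset of each of the five factors spans a triangle. Then:

- $\Gamma$ is connected;
- each edge lies in one triangle, and each vertex lies in five;
- these triangles are the only cycles of length at most 200.

Fix a set $K$ of four vertices at mutual distance at least 20. With one parameter for each vertex, put
$$E(\theta)=-\sum_{\text{triangles }\{i,j,k\}}\theta_i\theta_j\theta_k-\prod_{i\in K}\theta_i+\|\theta\|^8.\tag{8}$$
Then $f=q+r+O(\|\theta\|^7)$, where the quadratic field $q$ comes from the triangles and the cubic field $r$ comes from $K$.

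The next two lemmas are proved in Appendices A.1 and A.2. Coefficients may lie in any commutative real algebra, and "gradient" means that the Jacobian is symmetric.

**Lemma 4.2.** *(i) If $A$ is a symmetric matrix and $Aq$ is a gradient, then $A$ is scalar.*

*(ii) Let $X$ be a homogeneous field such that $[q,X]$ is a gradient. If $X$ has degree 2, it is a multiple of $q$. If $X$ has degree 3, it is zero.*

**Lemma 4.3.** *Let $X_4,X_5$ be homogeneous fields of degrees 4 and 5, and let $\rho,\eta$ be scalars. If*
$$[q,X_4]\qquad\text{and}\qquad \rho R[q]+[q,X_5]+[r,X_4]+\eta\,[q'q,X_4]$$
*are both gradients, then $\rho=0$.*

*Proof of Theorem 4.1.* Suppose the local error is $O(h^{5+\varepsilon})$ near $0$, where we may take $\varepsilon\le1$. Put $\Theta_h=\Psi_h\circ\Phi_h^{-1}$. After translating $\Theta_h$ and $L_h$, we may assume $\Theta_h(0)=0$. By the inverse function theorem, $\Theta_h^{-1}$ is a bounded family on a fixed ball. The time-$h$ maps of the push-forward $(\Theta_h)_*Z_h$ and of $-\nabla L_h$ differ there by $O(h^{5+\varepsilon})$.

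Let $\Delta_h$ be the difference of these two fields. Their time-$h$ maps differ by $h\Delta_h+O(h^2\|\Delta_h\|_{C^1})$. So on a slightly smaller ball,
$$\|\Delta_h\|_{C^0}\le Ch^{4+\varepsilon}+Ch\|\Delta_h\|_{C^1},$$
with the last norm taken on the larger ball. All derivatives of $\Delta_h$ are bounded. By interpolation, a bound $O(h^a)$ in $C^0$ therefore implies a bound $O(h^{a-\delta})$ in every $C^j$, for every $\delta>0$. Starting from $a=0$ and alternating these two estimates finitely many times gives $\|\Delta_h\|_{C^0}=O(h^{4+\varepsilon})$. Hence every derivative of $\Delta_h$ at $0$ is $o(h^4)$.

Let $\mathcal A$ be the algebra of bounded functions of $h$, modulo those that are $o(h^4)$. Note that $h^4\ne0$ in $\mathcal A$. Take Taylor polynomials at $0$ through degree 6, with coefficients in $\mathcal A$, and drop the subscript $h$. We have shown that $\Theta_*Z$ is a gradient.

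By (4) and (6), the coefficient of $h^j$ in $Z$ vanishes to order $j+2$ at $0$, for $0\le j\le4$. Thus the quadratic part of $Z$ is $q$, its cubic part is $r-\frac h2q'q$, and
$$Z=(\text{a gradient})+h^4R[q]\quad\text{through degree 6}.$$
The field $R[q]$ is homogeneous of degree 6.

We now normalize $\Theta$ one degree at a time. Let $A$ be its linear part. The quadratic field $Aq(A^{-1}\theta)$ is a gradient, so $A^{\mathsf T}Aq$ is a gradient. By Lemma 4.2(i), $A^{\mathsf T}A$ is an invertible scalar. Pushing forward by $A^{-1}$ therefore preserves gradients, and we may assume $A=I$.

Write $\Theta=\mathrm{id}+X_2+X_3+\cdots$ in homogeneous parts. In degree 3 we find that $[q,X_2]$ is a gradient, so $X_2=tq$ for some $t\in\mathcal A$. Precompose $\Theta$ with the time-$(-t)$ flow of $Z$. This flow preserves $Z$, and its Taylor coefficients are polynomial in $t$. We may thus assume $X_2=0$. In degree 4 we then find that $[q,X_3]$ is a gradient, so $X_3=0$.

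Through degree 6 we now have $\Theta_*Z=Z+[Z,X_4+X_5]$. The parts of degrees 5 and 6 give the hypotheses of Lemma 4.3, with $\rho=h^4$ and $\eta=-h/2$. Hence $h^4=0$ in $\mathcal A$, a contradiction. ∎

## 5 All orders for generic and overparameterized losses

A *Morse–Bott manifold of minima* is an embedded submanifold $M$ of critical points such that, at each $x\in M$, the Hessian is positive semidefinite with kernel $T_xM$. Locally this is equivalent to the Polyak–Łojasiewicz inequality (Rebjock and Boumal, 2023). It holds for the interpolating solutions of a least squares problem wherever the residual map has surjective Jacobian.

The *basin* of $M$ is the set of points whose gradient flow converges to a point of $M$. It is open, and the convergence is exponential, locally uniformly in the starting point.

**Theorem 5.1.** *Suppose that either*

*(a) $U=\mathbb R^m$ and $E$ belongs to a certain residual subset of $C^\infty(\mathbb R^m)$ in the Whitney topology, or*

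*(b) $E$ is any smooth loss and $U$ is the basin of a Morse–Bott manifold of minima $M$.*

*Then there are $\Psi_h=\Phi_h+O(h^4)$ and $L_h=\widehat E_h+O(h^4)$ on $U$, smooth in $(h,\theta)$, whose local error is $O(h^N)$ for every $N$.*

*Proof.* Suppose that a pair $(\Psi_h,L_h)$ with $\Psi_0=\mathrm{id}$ and $L_0=E$ has local error $h^{k+1}V+O(h^{k+2})$. By Theorem 3.1 we can start at $k=4$. Adding $h^kX$ to $\Psi_h$ and $h^ku$ to $L_h$ changes the local error by
$$h^{k+1}(X'f-f'X+\nabla u)+O(h^{k+2}).$$
We therefore gain one order whenever we can solve
$$[f,X]+\nabla u=-V.\tag{9}$$

In case (a), Proposition A.1 solves (9) for every smooth $V$.

In case (b), we maintain the following properties at points of $M$: $\Psi_h=\mathrm{id}$, $\nabla L_h=0$, and both $\Psi_h'$ and $\nabla^2L_h$ are polynomials in $H$. They hold for (1) and (2). They imply that on $M$ we have $V=0$ and $V'$ is a polynomial in $H$, hence symmetric. Proposition A.2 then solves (9) with $X$ vanishing to second order on $M$. It follows from (9) that $\nabla u=0$ and $\nabla^2u=-V'$ on $M$, so the properties persist.

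Induction gives formal series in $h$, and Borel's lemma realizes them as smooth families. ∎

On such a basin, the explicit loss (2) is accurate for all time.

**Corollary 5.2.** *If $\theta_0$ lies in the basin of a Morse–Bott manifold of minima, then*
$$\sup_{n\ge0}\big\|\bar\theta_{n+1}-\varphi_{nh}^{\widehat E_h}(\bar\theta_1)\big\|=O(h^4).$$
*In particular, the limit of the raw iterates $\theta_n$ is within $O(h^4)$ of the limit of this flow.*

*Proof.* Let $x\in M$ be the limit of gradient flow from $\theta_0$. Near $x$, let $y$ be the normal displacement from $M$, let $\delta=\|y\|$, and evaluate $H$ at the nearest point of $M$. Both $\nabla E$ and $\nabla\widehat E_h$ have the form $(H+O(h))y+O(\delta^2)$.

For small $h$, it follows that $\delta$ decays like $e^{-ct}$ along the modified flow, and along gradient descent with $t=nh$. Speeds are $O(\delta)$, so trajectories that start close enough to $x$ stay close to $x$ and converge.

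On $M$ we have $\nabla^2\widehat E_h=H+\frac h2H^2+\frac{h^2}3H^3+\frac{h^3}4H^4\succeq0$. Hence $\nabla^2\widehat E_h\succeq-C\delta I$ nearby. Since $\int\delta\,dt$ is bounded, the maps $\varphi_t^{\widehat E_h}$ are Lipschitz on a small ball about $x$, uniformly in $t\ge0$ and $h$.

The local error is $h^5$ times a smooth function that vanishes on $M$, so at step $n$ it is $O(h^5\delta(\theta_n))$. Propagating these errors by the flow and summing gives $\sum_nO(h^5e^{-cnh})=O(h^4)$. The trajectory comes close enough to $x$ after a time independent of $h$, and Gronwall's inequality covers that initial interval. Finally, $\theta_n$ and $\bar\theta_n$ have the same limit. ∎

## 6 Related work

**Modified losses.** The first-order correction of Barrett and Dherin (2021) has analogues for stochastic gradient descent (Smith et al., 2021), momentum (Ghosh et al., 2023) and the JKO scheme (Halmos and Hanin, 2025). Miyagawa (2022) and Rosca et al. (2023) give higher-order vector fields for gradient descent. Cattaneo and Shigida (2025) represent heavy-ball momentum as *discrete* gradient descent on a modified loss. They also point out that the continuous modified equation ceases to be a gradient flow beyond second order. To our knowledge, Theorem 3.1 is the first result to pass this order with a Euclidean gradient flow for all smooth losses.

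**Flows and metrics.** An analytic near-identity map is exponentially close to the time-one map of some vector field (Gelfreich and Vieiro, 2024, refining a theorem of Neishtadt). A field with a strict Lyapunov function is a gradient for some Riemannian metric away from its zeros (Bárta et al., 2012), and Brooks and Maas (2022) treat the zeros. Our requirement is more restrictive. Pulled back by $\Psi_h$, our flows are gradient flows for a *flat* metric.

**Processing.** Improving a method by conjugation is Butcher's (1969) idea of effective order. The closest precedent for Theorem 3.1 is in Hamiltonian dynamics, where a modified potential and a change of variables raise the order of the Verlet method to four (Takahashi and Imada, 1984; López-Marcos et al., 1997). The weights in (1) are those of Numerov's method. The function $S_h$ is a generating function of midpoint type (Hairer et al., 2006, §VI.5), and its Hamilton–Jacobi equation is familiar from the relation between explicit and proximal steps (see Osher et al., 2018). Tree calculations modulo commutators are standard for B-series (Celledoni et al., 2010). The graph in Section 4 turns such a calculation into an obstruction for arbitrary changes of coordinates on one loss.

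**Normal forms.** Appendix A.3 uses classical arguments with resonances and flat remainders (Sternberg, 1958). It also uses Gromov's (1986, §2.3.8) idea that generic underdetermined linear differential equations can be solved by differentiation alone.

## 7 Discussion

The accuracy of a modified loss depends on the coordinates allowed. The best exponent valid for all losses is 3 for the raw iterates and 5 after a change of coordinates, and a three-point average attains it. For generic losses, and on Morse–Bott basins, every exponent is attainable.

These results concern smooth losses and small learning rates. They do not cover ReLU kinks or the edge of stability. The further corrections in Theorem 5.1 depend on the loss and are less explicit than (1) and (2). The example in Theorem 4.1 has a degenerate saddle in very high dimension. We do not know the smallest dimension in which the barrier occurs, or whether it occurs for a convex loss.

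## A Appendix

### A.1 Rigidity in low degrees: proof of Lemma 4.2

Write $a\sim b$ for adjacency in $\Gamma$, and $a*b$ for the third vertex of the triangle containing that edge. On coordinate vectors, $q''(\mathbf e_a,\mathbf e_b)$ equals $\mathbf e_{a*b}$ if $a\sim b$, and is zero otherwise.

**Part (i).** If $Aq$ is a gradient, then $A$ commutes with every symmetric matrix $q'(\mathbf e_b)$. So $A$ preserves the range of that matrix, which is spanned by the neighbours of $b$. Two neighbours of $a$ in different triangles have only $a$ as a common neighbour. Hence $A$ is diagonal. Commutation with $q'(\mathbf e_b)$ then gives $A_{aa}=A_{cc}$ for each triangle $\{a,b,c\}$. Since $\Gamma$ is connected, $A$ is scalar.

**Coefficients.** Let $X$ be homogeneous of degree $n-1$. Let $B$ be an unordered list of $n$ vertices, with repetitions allowed, and mark one slot $b$. Define $X(B;b)$ to be the derivative of the component $X_b$ with respect to the other $n-1$ slots. Then $X$ is a gradient exactly when $X(B;b)$ never depends on the mark.

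A *contraction* of a list replaces two slots holding adjacent vertices $a,b$ by one slot holding $a*b$. Leibniz's rule gives
$$[q,X](C;c)=\sum_{\text{contractions }B\text{ of }C}\begin{cases}X(B;c)&\text{if the marked slot is untouched,}\\-X(B;\text{new slot})&\text{if the marked slot is contracted.}\end{cases}\tag{A.1}$$
For the rest of this subsection, $[q,X]$ is a gradient, so (A.1) is independent of the mark. We say that $X$ *vanishes on* $B$ if $X(B;b)=0$ for every mark.

**Splitting.** Let $3\le n\le5$, and take a slot of $B$ holding $a$. Choose a triangle $\{a,e,e'\}$ such that, in $\Gamma\setminus\{a\}$, both $e$ and $e'$ are at distance at least 3 from every vertex of $B$ different from $a$. This is possible because each such vertex excludes at most one of the five triangles at $a$. *Splitting* the slot replaces it by $e,e'$.

One contraction of the split list is $B$. Call the slot *good* if $X$ vanishes on all the other contractions. Comparing marks in (A.1) then gives $X(B;b)=-X(B;a)$ for every other slot $b$. Since $n\ge3$, **two good slots force $X$ to vanish on $B$.** In particular:

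**(∗)** For $3\le n\le5$, $X$ vanishes on every list of distinct vertices that spans at most one edge.

Indeed, such a list has two slots that each meet every edge, and splitting either of them creates no other contraction.

**Part (ii), degree 2.** Here $n=3$.

1. *Distinct vertices $(a,b,c)$ that do not form a triangle.* After splitting $a$, the only possible other contraction is $(e,e',b*c)$, which falls under (∗). So every slot is good.

2. *Lists $(a,a,c)$ with $c\ne a$.* The slot $c$ is good. Put $\xi_a=X(a,a,c;a)=-X(a,a,c;c)$. Split one $a$ to get $(e,e',a,c)$. The mark $c$ gives $-\xi_a-\xi_e-\xi_{e'}$, and the mark $a$ gives $\xi_a-\xi_e-\xi_{e'}$. A contraction of $a$ with $c$ contributes nothing, by (∗). Hence $\xi_a=0$.

3. *Lists $(a,a,a)$.* Every slot is good, by case 2.

4. *Triangles.* Let $T=\{a,b,c\}$ and $T'=\{a,e,e'\}$ be different triangles, and use the list $(e,e',b,c)$. The marks $b,c$ give $X(T;b)=X(T;c)$. So $X$ takes a single value $t_T$ on each triangle. The marks $b,e$ give $t_T-t_{T'}=t_{T'}-t_T$, so $t_T$ is constant.

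Thus $X$ is a multiple of $q$.

**Part (ii), degree 3.** Here $n=4$. We show that $X$ vanishes on every list.

1. *Distinct vertices spanning exactly two disjoint edges $a\sim a'$ and $b\sim b'$.* Put $s=a*a'$ and $s'=b*b'$.

   Suppose $s\ne s'$. The two triangles are then disjoint, and at most one edge joins them. Splitting $a$ gives the other contraction $(e,e',a',s')$. So $a$ is good by (∗) unless $s'\sim a'$. The four slots correspond in this way to four different possible joining edges, so at least three slots are good.

   Suppose $s=s'$. The list consists of the outer vertices of two touching triangles. Take triangles $T_1,T_2$ touching $T_0$ at different vertices. Apply (A.1) to the five vertices that lie in only one of these three triangles. The two marks in $T_1$ show that, on the outer vertices of $T_1\cup T_0$, both marks in $T_1$ give the same value $\xi(T_1,T_0)$. This defines $\xi$ on all ordered pairs of touching triangles. Comparing with the mark in $T_0$ gives
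   $$\xi(T_1,T_0)-\xi(T_0,T_2)=\xi(T_0,T_1)+\xi(T_0,T_2).$$
   Apply this to three triangles $T_1,T_2,T_3$ attached at the three vertices of $T_0$. It shows that $\xi(T_0,T_j)$ does not depend on $j$, and hence that $\xi(T_1,T_0)=3\xi(T_0,T_1)$. Exchanging the two triangles gives $\xi=9\xi$, so $\xi=0$.

2. *Distinct vertices containing no triangle.* After any splitting, the other contractions have the form $(e,e',b*c,d)$. They fall under (∗) or case 1, so every slot is good.

3. *Lists $(a,a,c,d)$ where $a,c,d$ are distinct and do not form a triangle.* After splitting $c$, the only possible other contraction is $(a,a*d,e,e')$, covered by case 2. So $c$ is good, and likewise $d$.

4. *A triangle $T=\{a,b,c\}$ and a vertex $d\notin T$.* The slot $d$ is good by case 3. So the three marks in $T$ give a common value $\xi_T$, and the mark $d$ gives $-\xi_T$. Split $a$ using a triangle $T'$. In the list $(e,e',b,c,d)$, the marks $d$ and $b$ give $-\xi_T-\xi_{T'}$ and $\xi_T-\xi_{T'}$. Contractions involving $d$ contribute nothing, by case 2. Hence $\xi_T=0$.

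5. *Lists $(a,a,c,d)$ where $\{a,c,d\}$ is a triangle.* The slots $c$ and $d$ are good by case 4. All lists with at least three different vertices are now covered.

6. *Lists $(a,a,c,c)$ with $a\ne c$.* Put $\xi(a,c)=X(a,a,c,c;a)$. For a triangle $T=\{a,e,e'\}$ not containing $c$, use the list $(a,e,e',c,c)$. The mark $a$ gives $\xi(a,c)-\xi(e,c)-\xi(e',c)$, and similarly for $e$ and $e'$. So $\xi(\cdot,c)$ is constant on $T$. The mark $c$ then gives
   $$-\xi(a,c)=\sum_{v\in T}\xi(c,v).$$
   If $T'$ is a triangle disjoint from $T$, the right side is constant for $c\in T'$. Thus $\xi$ is constant on $T\times T'$, and $\xi(T,T')=-3\xi(T',T)=9\xi(T,T')$. Any two distinct vertices lie in disjoint triangles, so $\xi=0$.

7. *Lists $(a,a,a,c)$ with $c\ne a$, and $(a,a,a,a)$.* Each slot holding $a$ is good, by cases 1–5 for the first list and by case 6 for the second. ∎

### A.2 The obstruction in degree six: proof of Lemma 4.3

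Call the triangles and the set $K$ *blocks*. A *cluster* is a family of two to five blocks glued in a tree pattern at single vertices, with each vertex in at most two of its blocks. We identify a cluster with its *boundary*, the list of vertices that lie in exactly one of its blocks. A *chain* is a cluster whose tree is a path.

The graph $\Gamma$ has no short cycles other than its triangles, and the vertices of $K$ are far apart. Therefore the contractions of a cluster are exactly the removals of an end triangle.

The bracket $[r,X]$ obeys the analogue of (A.1), in which three different vertices of $K$ are replaced by the fourth. On a cluster, this operation is the removal of $K$ when $K$ is an end block. The coefficients of $[q'q,X]$ involve $X$ only on lists obtained by two successive contractions. This follows from Leibniz's rule and the symmetry of the coefficients of the gradient field $q'q$.

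We say that a field has *pattern $\kappa$* on a chain of three blocks if its coefficient is $\kappa$ for marks in the end blocks and $-\kappa$ for marks in the middle block.

**Step 1: $X_4$ has the same pattern $\kappa$ on all chains of three triangles.**

Apply (A.1) to a chain of triangles $T_1T_2T_3T_4$. Its contractions are $P=T_1T_2T_3$ and $Q=T_2T_3T_4$. The two marks in $T_1$ show that $X_4$ takes the same value at both marks in an end triangle of $P$. So each oriented chain of three triangles carries a triple $(\alpha,\mu,\beta)$, the values for marks in its first, middle and last triangles. Marks in $T_1,\dots,T_4$ give
$$\alpha_P-\alpha_Q=\mu_P+\alpha_Q=\beta_P+\mu_Q=\beta_Q-\beta_P.\tag{A.2}$$

These equations determine the triple of $Q$ from that of $P$, and conversely. So replacing the last triangle of a chain, or the first, does not change its triple. Let $T_1,T_2,T_3$ be attached at the three vertices of $T_0$. The replacements
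$$T_1T_0T_2\to T_3T_0T_2\to T_3T_0T_1\to T_2T_0T_1$$
show that $\alpha=\beta$ and that the triple depends only on the middle triangle.

The first and last expressions in (A.2) are now opposite, so all four vanish. Hence $\mu=-\alpha$ and $\alpha_P=\alpha_Q$. Connectedness of $\Gamma$ gives the claim.

**Step 2: $\kappa=0$.**

Consider the second hypothesis of the lemma on clusters made of $K$ and three triangles. The field $R[q]$ vanishes on them, since its nonzero coefficients involve only vertices at mutual distance at most 5. The field $[q'q,X_4]$ also vanishes on them, since two contractions leave $K$ and one triangle, where (∗) applies. So the coefficients of $[q,X_5]+[r,X_4]$ on these clusters do not depend on the mark. Write $X=X_4+X_5$.

Let $Q=B_2B_3B_4$ be a chain in which $B_2$ is a triangle, and one of $B_3,B_4$ is $K$. Let $a,a'$ be its boundary vertices in $B_2$. Attach a triangle $B_1$ at $a$, and suppose that $X$ has pattern $\kappa$ on $B_1B_2B_3$. Let $w\in B_3$ and $w'\in B_4$ be boundary vertices of $Q$. Marks in the four blocks give
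$$\kappa-X(Q;a)=-\kappa+X(Q;a')=\kappa+X(Q;w)=X(Q;w')-\kappa.$$
Attaching $B_1$ at $a'$ instead gives the same equations with $a$ and $a'$ exchanged. The common value is unchanged, so it equals both $\kappa-X(Q;a)$ and its negative. It is therefore zero, and $X$ has pattern $\kappa$ on $Q$.

By Step 1, this argument applies to all chains triangle–triangle–$K$. Using that conclusion, it then applies to all chains triangle–$K$–triangle.

Now attach a triangle at each of three vertices of $K$. With the mark at the fourth vertex of $K$, the three contractions sum to $-3\kappa$. With the mark in one of the triangles, they sum to $\kappa+\kappa-(-\kappa)=3\kappa$. Hence $\kappa=0$.

**Step 3: a functional that annihilates gradients and commutators.**

On clusters of five triangles, $[r,X_4]$ vanishes because $K$ cannot be removed. The field $[q'q,X_4]$ vanishes there by Steps 1 and 2. So the coefficients of $\rho R[q]+[q,X_5]$ on these clusters do not depend on the mark.

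A marked cluster of five triangles has one of six shapes.

- Shapes 1, 2, 3 are chains, marked in the first, second or middle triangle.
- Shapes 4, 5, 6 have a central triangle with arms of lengths 1, 1 and 2. They are marked, respectively, in a short arm, in the inner triangle of the long arm, or in its outer triangle.

For a field $V$ of degree 6, let $\overline V_i$ be the average of its coefficients over all marked clusters of shape $i$. Define
$$\ell(V)=-\overline V_1-\overline V_2+2\overline V_3+\overline V_4-\overline V_5.$$
If the coefficients of $V$ on these clusters do not depend on the mark, then $\overline V_1=\overline V_2=\overline V_3$ and $\overline V_4=\overline V_5$. In that case $\ell(V)=0$.

Next take $V=[q,X_5]$. Let $x,y,z$ be the averages of $X_5$ over marked clusters of four triangles: chains marked in an end triangle, chains marked in an inner triangle, and stars. A triangle can be attached at any boundary vertex in exactly four ways. So removing a prescribed end triangle from a uniformly random labelled cluster leaves a uniformly random labelled cluster. Averaging (A.1) gives
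$$\overline V_1=0,\quad \overline V_2=x+y,\quad \overline V_3=2y,\quad \overline V_4=x-y+z,\quad \overline V_5=2y+z.$$
Thus $\ell([q,X_5])=0$, and consequently $\rho\,\ell(R[q])=0$.

**Step 4: $\ell(R[q])=-1/60$.**

The six shapes correspond to the elementary differentials
$$\begin{aligned}t_1&=q'q'q'q'q,&t_2&=q''(q'q'q,q),&t_3&=q''(q'q,q'q),\\ t_4&=q'q''(q'q,q),&t_5&=q''(q''(q,q),q),&t_6&=q'q'q''(q,q).\end{aligned}$$
Since $q=\frac12q''(\theta,\theta)$ and $q'v=q''(\theta,v)$, each $t_j$ is a multiple of an iterated $q''$-product of six copies of $\theta$. A product of the six unmarked boundary vectors of a cluster is nonzero only if its bracketing follows the cluster. So $t_j$ vanishes on all shapes other than $j$. On shape $j$ it equals its symmetry number, which is $1,1,2,1,2,2$ for $j=1,\dots,6$.

Now take $g=q$ in (7), so that $g'''=0$. Put $u_1=q''(q'q,q)$, $u_2=q'q''(q,q)$ and $u_3=q'q'q'q$. Then
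$$Y=4u_1+3u_2+4u_3,\qquad D^3q=3u_1+u_2+u_3,\qquad (Dq)'W=2t_1+2t_2+t_5+t_6,$$
$$Du_1=t_2+t_3+t_5,\qquad Du_2=2t_4+t_5,\qquad Du_3=t_1+t_2+t_4+t_6,$$
and $(q'u_1,q'u_2,q'u_3)=(t_4,t_6,t_1)$. This gives the following coefficients.

| | $t_1$ | $t_2$ | $t_3$ | $t_4$ | $t_5$ | $t_6$ |
|---|---|---|---|---|---|---|
| $DY+q'Y+(Dq)'W$ | 10 | 10 | 4 | 14 | 8 | 8 |
| $D^4q$ | 1 | 4 | 3 | 3 | 4 | 1 |
| $q'D^3q$ | 1 | 0 | 0 | 3 | 0 | 1 |
| $q''(Dq,Dq)$ | 0 | 0 | 1 | 0 | 0 | 0 |
| $5760\,R[q]$ | 72 | 168 | 96 | 56 | 148 | 52 |
| $\ell(t_j)$ | −1 | −1 | 4 | 1 | −2 | 0 |

Hence $\ell(R[q])=-96/5760=-1/60$, and so $\rho=0$. ∎

### A.3 Solving the correction equation

Let $\mathcal S$ be the vector space of fields $[f,X]+\nabla u$ with $X$ and $u$ smooth. We use three standard results.

- *Borel's lemma:* any formal Taylor series, at a point or along a closed submanifold, is the Taylor series of a smooth function.
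- *Thom's transversality theorem:* the jets of a residual set of functions on $\mathbb R^m$ avoid any given countable union of submanifolds of codimension greater than $m$ in the jet spaces (Golubitsky and Guillemin, 1973, Ch. II).
- *Sternberg's theorem:* a smooth field is smoothly linearizable at a hyperbolic zero if its eigenvalues satisfy no relation $\mu_i=\alpha\cdot\mu$ with $\alpha\in\mathbb N^m$ and $|\alpha|\ge2$ (Sternberg, 1958).

A field is *flat* on a set if it vanishes there with all its derivatives. If $\phi_t$ is the flow of a field $f$, then
$$X=-\int_0^\infty\phi_t^*V\,dt\quad\text{satisfies}\quad[f,X]=V,\tag{A.3}$$
provided the integrand and its derivatives decay exponentially, locally uniformly. Suppose that orbits approach some set exponentially, that $V$ is flat on that set, and that the derivatives of $f$ and $V$ are bounded along the orbits and near that set. Then the required decay holds. Indeed, the derivatives of $\phi_t$ and $(\phi_t')^{-1}$ grow at most exponentially, while those of $V$ decay along orbits faster than any exponential.

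**Proposition A.1.** *For a residual set of losses, $\mathcal S$ contains every smooth field on $\mathbb R^m$.*

*Proof.* Define symmetric matrix fields by
$$A_0=I,\qquad A_{j+1}=\partial_fA_j-f'A_j-A_jf',$$
where $\partial_f$ is differentiation along $f$. The product rule gives
$$A_{j+1}\nabla u=[f,A_j\nabla u]-A_j\nabla(\partial_fu).$$
By induction, $A_j\nabla u\in\mathcal S$ for every $j$ and every $u$.

*Genericity.* For $j\ge1$,
$$\begin{aligned}A_j&=2\,\nabla^{j+1}E[f,\dots,f,\cdot,\cdot]+(\text{terms in derivatives of }E\text{ of order}\le j),\\ \operatorname{div}A_j&=2\,\nabla^j(\Delta E)[f,\dots,f,\cdot]+(\text{terms in derivatives of }E\text{ of order}\le j+1).\end{aligned}$$
Where $f\ne0$, the derivatives of order $j+1$ can give $A_j$ any symmetric value. The derivatives of order $j+2$ can then give $\operatorname{div}A_j$ any value.

Let $s=m(m+3)/2$ be the dimension of $\mathrm{Sym}_m\oplus\mathbb R^m$, and let $J$ consist of the first $s+m$ odd positive integers. The map from jets of $E$ to $(A_j,\operatorname{div}A_j)_{j\in J}$ is triangular with surjective linear diagonal blocks. So it is a submersion on the jets with $f\neq0$. The $s\times(s+m)$ matrices of rank less than $s$ form a finite union of submanifolds of codimension at least $m+1$. By Thom's theorem, for a residual set of losses, the pairs $(A_j,\operatorname{div}A_j)$, $j\in J$, span $\mathrm{Sym}_m\oplus\mathbb R^m$ at every noncritical point.

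Each nontrivial integer relation among the eigenvalues of $H$ confines $H$ to a proper algebraic set. Together with $\nabla E=0$, this is a condition of codimension at least $m+1$. So we may also assume that the Hessian eigenvalues at every critical point are rationally independent. In particular, the critical points are hyperbolic and isolated.

*Near a critical point.* Let $V$ be given. By subtracting the gradient of a polynomial of degree at most two, arrange that $V$ vanishes at the point and that its Jacobian there has zero diagonal in an eigenbasis of $H$. Pass to Sternberg coordinates tangent to this basis. There $f=\sum_i\mu_ix_i\mathbf e_i$ and
$$[f,x^\alpha\mathbf e_i]=(\alpha\cdot\mu-\mu_i)\,x^\alpha\mathbf e_i.$$
The factor vanishes only for the monomials $x_i\mathbf e_i$, which we have removed. By Borel's lemma, we can subtract a commutator so that the remainder is flat at the point.

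Cut this remainder off to compact support. With a conical partition of unity, write it as the sum of a field flat along the unstable subspace and a field flat along the stable subspace. Formula (A.3) for the linear flow solves for the first part, and its backward-time version solves for the second. So $V$ agrees near the point with an element of $\mathcal S$.

*Globally.* Cut off these local solutions $(X,u)$ and subtract them. We may then assume that $V$ vanishes near every critical point. On the noncritical set, the spanning property gives a smooth right inverse for
$$(u_j)\mapsto\sum_ju_j\,(A_j,\operatorname{div}A_j).$$
Use it to choose $u_j$ with $\sum u_jA_j=0$ and $\sum u_j\operatorname{div}A_j=-V$. These functions vanish wherever $V$ does, so they extend smoothly by zero. Then
$$\sum_jA_j\nabla u_j=\operatorname{div}\Big(\sum_ju_jA_j\Big)-\sum_ju_j\operatorname{div}A_j=V,$$
and hence $V\in\mathcal S$. ∎

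**Proposition A.2.** *Let $U$ be the basin of a Morse–Bott manifold of minima $M$. Let $V$ be a smooth field on $U$ such that $V=0$ and $V'$ is symmetric on $M$. Then $V=[f,X]+\nabla u$ on $U$, for smooth $X$ and $u$ with $X$ vanishing to second order on $M$.*

*Proof.* The manifold $M$ is closed in $U$, since it is the critical set of $E$ in $U$. Use tubular coordinates $\theta=x+y$, with $x\in M$ and $y$ normal to $M$. The matrix $V'(x)$ is symmetric and annihilates $T_xM$. Subtracting the gradient of a cut-off of $\frac12\langle y,V'(x)y\rangle$ therefore makes $V$ vanish to second order on $M$.

Suppose that $V$ vanishes to order $j\ge2$. At each $x$, its leading part is a homogeneous polynomial map of degree $j$ from the normal space to $\mathbb R^m$. Let $X$ have leading part $P(y)$ of degree $j$, and let $u$ have leading part $w(y)$ of degree $j+1$. Then $[f,X]+\nabla u$ has leading part
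$$HP(y)-P'(y)Hy+\nabla_yw(y).\tag{A.4}$$

We claim that (A.4) is surjective in $(P,w)$ at every $x$. Take an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_i\ge0$. The operator on $P$ is diagonal, and multiplies $y^\alpha\mathbf e_i$ by $\lambda_i-\alpha\cdot\lambda$.

Suppose this factor is zero. Since $|\alpha|\ge2$ and the normal eigenvalues are positive, $\mathbf e_i$ is a normal direction and $\lambda_l<\lambda_i$ whenever $\alpha_l>0$. In particular $\alpha_i=0$, and
$$\nabla_y(y^\alpha y_i)=y^\alpha\mathbf e_i+\sum_{l:\,\alpha_l>0}\alpha_l\,\frac{y^\alpha y_i}{y_l}\,\mathbf e_l.$$
The operator multiplies the $l$th term of the sum by $2(\lambda_l-\lambda_i)\ne0$, so each of these terms is in its range. Hence $y^\alpha\mathbf e_i$ is in the range of (A.4), which proves the claim.

A surjective smooth map of vector bundles has a smooth right inverse. This holds even where eigenvalues cross or resonate. We can therefore raise the order of vanishing of $V$ by one, using $X$ of order $j$ and $u$ of order $j+1$. By induction and Borel's lemma, we reduce to the case where $V$ is flat on $M$.

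Forward orbits from a compact subset of $U$ stay in a compact subset of $U$ and approach $M$ exponentially. So (A.3) solves the remaining equation on all of $U$, and its solution is flat on $M$. ∎
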